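\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ques}{Question}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Rank Restricted Semidefinite Completions\\ and\\ Rank Jumps in the Limit}
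\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A limit of partial matrices with positive semidefinite completions of rank $r$
may need a larger rank. We determine the largest possible increase, up to an
absolute constant factor, for every pattern of known entries. For a loopless
graph it is the least degeneracy $d$ that can remain after deleting the edges of
vertex-disjoint complete bipartite subgraphs. The rank never increases by more
than $4d$. It can increase by a fixed factor for every $r$ up to a constant
times $d$, and it can double for every $r$ up to a constant times $\log d$. We
apply this to random sampling and to the nuclear norm heuristic.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $G=(V,E)$ be an undirected graph on $V=\{1,\ldots,n\}$, possibly with loops,
and regard $a\in\R^E$ as a \emph{partial symmetric matrix}. Let $\PP$ be the
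projection of symmetric matrices onto the entries in $E$, and let
$\mathcal S^n_{r+}$ be the set of positive semidefinite (PSD) matrices of rank
at most $r$. The \emph{shadow}
\[
\PP_r:=\PP(\mathcal S^n_{r+})\subseteq\R^E
\]
consists of the data that have a PSD completion of rank at most $r$. Davidson
and Wolkowicz \cite{DW} asked when $\PP_r$ is closed. They found that it often
is not, so that a limit of data in $\PP_r$ needs a larger rank. We ask how much
larger.

\begin{ques}\label{ques:main}
What is the least $J=J(G)\geq0$ such that $\cl\PP_r\subseteq\PP_{r+J}$ for every
$r$? For which graphs is it small?
\end{ques}

We call $J(G)$ the \emph{rank jump} of $G$. It is the largest gap between the
rank needed to fit data exactly and the rank needed to fit the same data to
arbitrary accuracy. We show that it is small exactly when $G$ consists of
disjoint complete bipartite graphs together with a sparse graph.

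The rest of this section gives the background, the main theorem and a first
example. The upper bound is proved in Section~\ref{sect:upper}. In
Section~\ref{sect:indep} we show that certain families of independent sets force
the rank to jump, and in Section~\ref{sect:struct} we find such a family in every
graph that is far from the structure just described.
Section~\ref{sect:appl} contains the applications, and
Section~\ref{sect:concl} a summary and open questions.

\subsection{Background}

We have $a\in\PP_r$ exactly when there are vectors $x_v\in\R^r$ with
$\langle x_u,x_v\rangle=a_{uv}$ for all $uv\in E$. We call such vectors a
\emph{realization} of $a$. If $G$ is bipartite, then a realization is a
factorization of a completion of a rectangular partial matrix. Our results
therefore include ordinary real low-rank matrix completion.

Let $\LL$ be the set of vertices with loops and $\LL^c$ its complement. Without a
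rank restriction, the shadow is closed if and only if no edge joins $\LL$ to
$\LL^c$ \cite{DPW}. Our starting point is the following. A single vertex counts
as complete bipartite.

\begin{theorem}[{\cite[Cor.~1.3, Thms.~2.2 and 3.1, Lemma~3.1, Cor.~3.2]{DW}}]
\label{thm:DW}\leavevmode
\begin{enumerate}
\item If an edge joins $\LL$ to $\LL^c$, then some point of $\cl\PP_1$ has no PSD
completion.
\item If $\LL=V$, then every $\PP_r$ is closed.
\item Let $G$ be connected and loopless. If $G$ is complete bipartite, then every
$\PP_r$ is closed. Otherwise $G$ contains a triangle or a path of length three
with nonadjacent ends, and $\PP_1$ is not closed.
\end{enumerate}
\end{theorem}

This identifies the graphs with $J(G)=0$. Large jumps are known for particular
patterns. A point of $\cl\PP_1$ can need rank $n-1$ on the complete graph
\cite[Lemma~3.3]{DW}, and full rank on a triangular pattern
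\cite[Example~2.10]{BBS}. Related examples for matrix rigidity and robust PCA
are given in \cite{KLPS,TTV}. In the other direction, Bernstein, Blekherman and
Sinn \cite[Prop.~2.9, Cor.~4.5]{BBS} bound the completion rank of \emph{all} data
on a bipartite graph by twice its degeneracy. This bounds $J(G)$, but it can be
far from the truth, as complete bipartite graphs show. We know of no earlier
estimate of $J(G)$ that has the right order for general patterns.

\subsection{Main Result}

A graph is \emph{$d$-degenerate} if its vertices can be ordered so that each has
at most $d$ earlier neighbours. Equivalently, every nonempty subgraph has a
vertex of degree at most $d$. The least such $d$ is the \emph{degeneracy}.

A \emph{biclique} in $G$ is a pair $(X,Y)$ of disjoint vertex sets, its
\emph{sides}, with $xy\in E$ for all $x\in X$, $y\in Y$. The graph $G$ may also
have edges inside a side. A \emph{packing} $B$ is a family of vertex-disjoint
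bicliques. We obtain $G-B$ by deleting the edges between the two sides of each
member of $B$.

\begin{defi}
The \emph{residual degeneracy} $d(G)$ of a loopless graph $G$ is the least
degeneracy of $G-B$ over all packings $B$.
\end{defi}

Thus $d(G)=0$ means that every component of $G$ is complete bipartite.

\begin{theorem}\label{thm:main}
There is an absolute constant $\eps>0$ such that the following hold for every
loopless graph $G$ with $d=d(G)\geq1$.
\begin{enumerate}
\item\label{it:upper} For every $r$, we have $\cl\PP_r\subseteq\PP_{r+4d}$.
\item\label{it:linear} If $1\leq r\leq\eps d$, then some point of $\cl\PP_r$ has no
PSD completion of rank at most $(1+\eps)r$.
\item\label{it:double} If $1\leq r\leq\eps\log_2d$, then some point of $\cl\PP_r$
has no PSD completion of rank less than $2r$.
\end{enumerate}
\end{theorem}

By part~\ref{it:upper}, the range of $r$ in part~\ref{it:linear} is best possible
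up to a constant factor. The value $2r$ in part~\ref{it:double} is best possible,
see Remark~\ref{rem:sharp}. We make no attempt to optimize $\eps$, and the proof
gives $\eps=10^{-55}$. The answer to Question~\ref{ques:main} follows.

\begin{cor}\label{cor:main}
If an edge joins $\LL$ to $\LL^c$, then $J(G)=\infty$. Otherwise, with $d$ the
residual degeneracy of the subgraph induced by $\LL^c$,
\[
\tfrac12\eps^2d\ \leq\ J(G)\ \leq\ 4d.
\]
\end{cor}

\begin{proof}
The first statement is part 1 of Theorem~\ref{thm:DW}. Different components can
be realized in the same space, so the shadow of a disjoint union is the product
of the shadows. By Theorem~\ref{thm:DW} we may therefore assume $\LL=\emptyset$,
and then $J(G)=0$ if and only if $d=0$. The upper bound is part~\ref{it:upper} of
Theorem~\ref{thm:main}. If $1\leq d<1/\eps$, the lower bound follows from
$J(G)\geq1$. If $d\geq1/\eps$, apply part~\ref{it:linear} with
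$r=\lfloor\eps d\rfloor\geq\eps d/2$.
\end{proof}

\subsection{Preliminary Results}

\begin{assump}
From now on $G$ has no loops. In particular, a vertex is not adjacent to itself.
\end{assump}

The next lemma shows the basic mechanism. For $r=1$ it gives the triangle and
path examples of \cite[Lemmas~2.1, 2.2]{DW}. The same scaling of blocks is used
in \cite{TTV}.

\begin{lemma}\label{lem:double}
Let $(X,Y)$ be a biclique with $|X|=|Y|=r$. Let $I_k=\{x_k,y_k\}$,
$k=1,\ldots,r$, be pairwise disjoint independent sets, where $x_k=y_k$ is
allowed. Suppose that each $x_k$ is adjacent to all of $Y$ and each $y_k$ to all
of $X$. Then $\cl\PP_r\not\subseteq\PP_{2r-1}$.
\end{lemma}

\begin{proof}
The sets $I_k$ avoid $X\cup Y$, since they are independent and $G$ has no loops.
Assign $se_k$ to the vertices of $I_k$, assign $e_k/s$ to the $k$th vertex of $X$
and of $Y$, and assign $0$ to all other vertices. As $s\to\infty$, the inner
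products on $E$ converge. The limit is the identity matrix on
$\{x_1,\ldots,x_r\}\times Y$ and on $\{y_1,\ldots,y_r\}\times X$, and is zero on
$X\times Y$. In any realization of it, the vectors on $X$ and those on $Y$ span
two orthogonal subspaces of dimension $r$.
\end{proof}

For example, on $K_{m,m,m}$ the rank can double for every $1\leq r\leq m$: take
the $I_k$ to be single vertices of the third class. So being complete tripartite
does not imply closedness, contrary to a conjecture in \cite[Sect.~4.2]{DW}.

\begin{remark}\label{rem:sharp}
Take disjoint sets $X',Y,X,Y'$ of size $m$ and join consecutive sets completely.
The data form a partial matrix
$\left[\begin{smallmatrix}A_{11}&A_{12}\\A_{21}&?\end{smallmatrix}\right]$ with
rows $X,X'$ and columns $Y,Y'$. At a point of $\cl\PP_r$, both
$[A_{11}\ A_{12}]$ and $A_{21}$ have rank at most $r$. Filling in zeros gives
$\cl\PP_r\subseteq\PP_{2r}$ for all $r$.

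On the other hand, no biclique with nonempty sides meets both $X'$ and $Y'$.
Suppose that the members of a packing that avoid $Y'$ use $\alpha$ vertices of
$X$ and $\beta$ vertices of $Y$. Then the packing covers at most
$(m+\alpha)\beta+(m-\alpha)(2m-\beta)\leq2m^2$ of the $3m^2$ edges. Hence
$d(G)\geq m/4$. So no lower bound on $d(G)$ can force a rank larger than $2r$.
\end{remark}

\section{Bicliques and Degenerate Graphs}
\label{sect:upper}

We first treat the sparse part. The argument is the greedy choice of an
orthogonal representation in general position, as in \cite{LSS,FKS}. For
bipartite graphs the dimension $2d$ is the bound from \cite{BBS} quoted above.

\begin{lemma}\label{lem:degen}
Let $F$ be $d$-degenerate, $d\geq1$. Then every $b\in\R^{E(F)}$ has a realization
$(w_v)$ in $\R^{2d}$ with $\sum_v\|w_v\|^2\leq C\|b\|$, where $C$ depends only
on $F$.
\end{lemma}

\begin{proof}
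Order the vertices so that each has at most $d$ earlier neighbours. In this
order, choose $w^0_v$ orthogonal to the vectors of the earlier neighbours of $v$,
and outside every subspace spanned by at most $d-1$ earlier vectors. This is
possible because the orthogonality conditions leave a subspace of dimension at
least $d$. Any $d$ or fewer of the $w_v^0$ are then linearly independent.

For $b$ near $0$, let $w_v(b)$ be the point nearest to $w_v^0$ that satisfies
$\langle w_u(b),w_v(b)\rangle=b_{uv}$ for the earlier neighbours $u$. By
induction and linear independence, $w_v(b)$ is defined and continuous near $0$,
with $w_v(0)=w^0_v$. So all $b$ on a small sphere have uniformly bounded
realizations. The general case follows by scaling.
\end{proof}

\begin{prop}\label{prop:upper}
Let $B$ be a packing such that $F=G-B$ is $d$-degenerate. Let $a\in\R^E$, and
suppose that $(a_{xy})_{x\in X,y\in Y}$ has rank at most $r$ for each
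$(X,Y)\in B$. Then $a$ has a PSD completion of rank at most $r+4d$ and trace at
most $C\|a\|$, where $C$ depends only on $G$ and $B$.
\end{prop}

\begin{proof}
The bicliques are disjoint, so their singular value decompositions give vectors
$p_v\in\R^r$ that realize $a$ on the edges of $B$, with
$\sum_v\|p_v\|^2=O(\|a\|)$. Put $p_v=0$ at the vertices in no biclique. If $d=0$
we are done.

Otherwise we correct the entries on $F$ without changing those on $B$. Choose
distinct angles $\phi_i\in(0,\pi/2)$, one for each biclique. Let
$\theta_v\in\R^2$ be the unit vector at angle $\phi_i$ on one side of the $i$th
biclique, at angle $\phi_i+\pi/2$ on its other side, and at angle $0$ on the
remaining vertices. Then $\langle\theta_u,\theta_v\rangle$ is zero on the edges of
$B$ and nonzero on the edges of $F$. Apply Lemma~\ref{lem:degen} to
\[
b_{uv}=\frac{a_{uv}-\langle p_u,p_v\rangle}{\langle\theta_u,\theta_v\rangle},
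\qquad uv\in E(F).
\]
The vectors $(p_v,\theta_v\otimes w_v)\in\R^{r+4d}$ realize $a$, and their squared
norms sum to $O(\|a\|)$.
\end{proof}

By lower semicontinuity of the rank, every $a\in\cl\PP_r$ satisfies the
hypothesis. This proves part~\ref{it:upper} of Theorem~\ref{thm:main}.

\section{Independent Sets}
\label{sect:indep}

Lemma~\ref{lem:double} needs a large biclique, and a graph with large $d(G)$ need
not even contain a cycle of length four. We now replace the biclique by an
arbitrary subgraph.

For a subgraph $H$ of $G$, not necessarily induced, we write $h$ for its number
of vertices, $e(H)$ for its number of edges, and
$\vol(U)=\sum_{v\in U\cap V(H)}\deg_Hv$. Neighbourhoods are denoted by $N_G(v)$
and $N_H(v)$. \emph{Independent} and \emph{adjacent} always refer to $G$. Given
$\Lambda>0$ and an independent set $I$, put
\[
D(I)=\{v\in V(H):\ \Lambda\,|N_G(v)\cap I|\geq\deg_Hv\}.
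\]
We say that $I$ \emph{catches} an edge of $H$ if both ends lie in $D(I)$.

\subsection{A Rank Inequality}

Counting algebraically independent parameters is a standard source of rank
bounds, see e.g.\ \cite{KTT,BBS}. Here we count one vertex at a time, in order of
decreasing degree. This allows the degrees of $H$ to be arbitrarily uneven.

\begin{lemma}\label{lem:key}
Suppose that $\cl\PP_r\subseteq\PP_R$. Let $I_1,\ldots,I_r$ be pairwise disjoint
independent sets with union $S$. Then, for every subgraph $H$ and every
$\Lambda>0$,
\begin{equation}\label{eq:key}
\sum_{k=1}^r\vol(D(I_k))\ \leq\ R\,e(H)+R^2h+\Lambda R\,|S|+2r\vol(S).
\end{equation}
\end{lemma}

\begin{proof}
Deleting $S$ from $H$ lowers the sum of the degrees by at most $2\vol(S)$, and
removes no vertex outside $S$ from any $D(I_k)$. So we may assume that
$V(H)\cap S=\emptyset$. Number the vertices of $H$ as $1,\ldots,h$, in order of
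nonincreasing degree.

Choose $z_1,\ldots,z_h\in\R^r$ whose coordinates $z_{jk}$ are algebraically
independent over $\Q$. Assign $se_k$ to the vertices of $I_k$, assign $z_j/s$ to
$j\in V(H)$, and assign $0$ to the other vertices. Letting $s\to\infty$ gives a
point $a\in\cl\PP_r$ with
\[
a_{uj}=z_{jk}\qquad(uj\in E,\ u\in I_k,\ j\in V(H))
\]
and with all other entries zero. By hypothesis $a$ has a realization $(x_v)$ in
$\R^R$. Let $K_j$ be the field generated by the coordinates of $x_1,\ldots,x_j$,
with $K_0=\Q$. Let $\tau_j\leq R$ be the transcendence degree of $K_j$ over
$K_{j-1}$.

For $u\in V$ and $j\in V(H)$ with $uj\in E$, put
\[
W(u,j)=\spn\{x_l:\ l\in V(H),\ l<j,\ ul\in E\}.
\]
Call the pair $(u,j)$ \emph{old} if $x_j\in W(u,j)$, and \emph{new} otherwise.
For each $u$ there are at most $R$ new pairs $(u,j)$.

\smallskip
\emph{An upper bound on the $\tau_j$.}
Let $ij$ be an edge of $H$ with $j<i$, and suppose that $(i,j)$ is old. Put
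$W=W(i,j)$. Then $x_j\in W$. Also $x_i\in W^\perp$, since $a$ vanishes on all
edges of $G$ inside $V(H)$. Both $W$ and $W^\perp$ have bases with coordinates in
$K_{j-1}\subseteq K_{i-1}$. Hence $\tau_j\leq\dim W$ and $\tau_i\leq R-\dim W$.
So $\tau_i+\tau_j\leq R$ for all but at most $Rh$ edges of $H$, and
$\tau_i+\tau_j\leq2R$ for the others. Summing over the edges gives
\begin{equation}\label{eq:tauupper}
\sum_j\tau_j\deg_Hj\ \leq\ R\,e(H)+R^2h.
\end{equation}

\emph{A lower bound on the $\tau_j$.}
Let $\Gamma_j$ be the set of $k$ for which there is an old pair $(u,j)$ with
$u\in I_k$. For such a pair we can write $x_j=\sum_l\alpha_lx_l$ with
$\alpha_l\in K_j$, where $l<j$ runs over neighbours of $u$. Taking inner products
with $x_u$ gives $z_{jk}=\sum_l\alpha_lz_{lk}$.

Fix $q\leq h$. By induction on $j$, all $z_{jk}$ with $j\leq q$ lie in the field
generated by $K_q$ and those $z_{jk}$ with $j\leq q$ and $k\notin\Gamma_j$.
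Comparing transcendence degrees, we get
$rq\leq\sum_{j\leq q}(\tau_j+r-|\Gamma_j|)$. Thus
$\sum_{j\leq q}|\Gamma_j|\leq\sum_{j\leq q}\tau_j$ for every $q$. The degrees are
nonincreasing, so summation by parts gives
\begin{equation}\label{eq:taulower}
\sum_j|\Gamma_j|\deg_Hj\ \leq\ \sum_j\tau_j\deg_Hj.
\end{equation}

Finally, suppose that $j\in D(I_k)$ but $k\notin\Gamma_j$. Then all pairs $(u,j)$
with $u\in N_G(j)\cap I_k$ are new, and $\deg_Hj$ is at most $\Lambda$ times their
number. There are at most $R|S|$ new pairs $(u,j)$ with $u\in S$. Therefore
\[
\sum_k\vol(D(I_k))\ \leq\ \sum_j|\Gamma_j|\deg_Hj+\Lambda R\,|S|.
\]
Now apply \eqref{eq:taulower} and \eqref{eq:tauupper}.
\end{proof}

\subsection{Obstructions}

Call $H$ \emph{$d$-sparse} if every set of $s$ vertices spans at most $ds$ edges
of $H$. This holds if $H$ has an orientation with all out-degrees at most $d$,
and in particular if $H$ is $d$-degenerate.

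\begin{defi}
Let $\kappa\geq1$. A \emph{$(d,\kappa)$-obstruction} consists of a $d$-sparse
subgraph $H$ with $h\geq1$ vertices, and pairwise disjoint independent sets
$I_1,\ldots,I_m\subseteq V(H)$ with $m\geq d/\kappa$, such that for
$\Lambda=\kappa d$ these sets catch on average at least $dh/\kappa$ edges each.
Some of the $I_k$ may be empty.
\end{defi}

\begin{prop}\label{prop:jump}
Suppose that $G$ has a $(d,\kappa)$-obstruction. Let $r\geq1$ and
$\lambda=8\kappa$.
\begin{enumerate}
\item If $d>4\lambda^3r$, then $\cl\PP_r\not\subseteq\PP_R$ for
$R=\lfloor(1+1/\lambda)r\rfloor$.
\item If $d>20\kappa^3r^2(4\kappa)^r$, then $\cl\PP_r\not\subseteq\PP_R$ for
$R=2r-1$.
\end{enumerate}
\end{prop}

\begin{proof}
In both cases $R\leq2r$ and $r\leq m/(4\kappa)$. Suppose that
$\cl\PP_r\subseteq\PP_R$. Choose $r$ of the $m$ sets uniformly at random, without
replacement. Call them $I_1,\ldots,I_r$, let $S$ be their union, and let $g_k$ be
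the number of edges caught by $I_k$. Then
\begin{equation}\label{eq:expect}
\EE\,g_k\geq dh/\kappa,\qquad \EE\,|S|\leq\kappa rh/d,\qquad
\EE\vol(S)\leq2\kappa rh.
\end{equation}

\emph{Part 1.} We enlarge each $I_k$ until almost every edge has at least one end
in $D(I_k)$. The greedy step is in the spirit of Kleitman and Winston \cite{KW}.
We now use $\Lambda=\lambda d$. Increasing $\Lambda$ or $I_k$ only increases
$D(I_k)$, so caught edges stay caught.

Call $v\in V(H)$ \emph{light} if $\deg_Hv\leq\Lambda$. For $k=1,\ldots,r$ in turn,
repeat the following for as long as possible. Add to $I_k$ a light vertex that
lies in none of the $r$ current sets, lies outside $D(I_k)$, and has at least
$d/\lambda$ neighbours in $H$ outside $D(I_k)$. A light vertex outside $D(I_k)$
has no neighbour in $I_k$, so $I_k$ stays independent.

Each step increases $|N_G(j)\cap I_k|$ at $d/\lambda$ or more vertices $j$ where
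this number is still below $(\deg_Hj)/\Lambda$. The total number of such
increases is at most $\sum_j(1+(\deg_Hj)/\Lambda)\leq2h$. So at most
$2\lambda h/d$ vertices are added to $I_k$, with total degree at most
$2\lambda^2h$. Let $I_k'$ be the final sets and $S'$ their union. By
\eqref{eq:expect},
\[
\EE\,|S'|\leq3\lambda rh/d,\qquad \EE\vol(S')\leq3\lambda^2rh.
\]

Consider the edges of $H$ with no end in $D(I_k')$. At most $\vol(S')$ of them
meet $S'$. At most $2h/\lambda$ vertices are not light, so at most $2dh/\lambda$
edges have no light end. Each remaining edge has a light end outside $S'$. By the
stopping rule, that end lies on fewer than $d/\lambda$ of these edges. Hence
\[
\vol(D(I_k'))\ \geq\ e(H)+g_k-3dh/\lambda-\vol(S').
\]
Insert this in \eqref{eq:key} and use $(R-r)e(H)\leq rdh/\lambda$. We obtain
\[
\sum_kg_k\ \leq\ 4rdh/\lambda+4r^2h+2\lambda dr\,|S'|+3r\vol(S').
\]
Taking expectations and dividing by $rh$ gives
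$d/\kappa\leq4d/\lambda+16\lambda^2r$. This says that $d\leq4\lambda^3r$, a
contradiction.

\smallskip
\emph{Part 2.} Here we keep $\Lambda=\kappa d$. Since $e(H)\leq dh$, there are at
least $dh/(2\kappa)$ edges that are each caught by at least $m/(2\kappa)$ of the
$m$ sets. Such an edge is caught by all of $I_1,\ldots,I_r$ with probability at
least $(1/(2\kappa)-r/m)^r\geq(4\kappa)^{-r}$.

Let $H_0$ be the spanning subgraph of $H$ formed by the edges caught by all $r$
sets. Degrees in $H_0$ are no larger than in $H$. So when we apply
\eqref{eq:key} to $H_0$, its left side is $2r\,e(H_0)$, and we get
\[
e(H_0)\ \leq\ 4r^2h+2\kappa dr\,|S|+2r\vol(S),
\]
where the volume may be taken in $H$. Taking expectations gives
$(4\kappa)^{-r}d/(2\kappa)\leq10\kappa^2r^2$, again a contradiction.
\end{proof}

\section{Graphs without Obstructions}
\label{sect:struct}

It remains to prove a purely combinatorial statement.

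\begin{theorem}\label{thm:struct}
Let $\kappa=10^{17}$. If $d=d(G)\geq\kappa$, then $G$ has a
$(d,\kappa)$-obstruction.
\end{theorem}

We suppose that there is no obstruction and construct a packing that leaves
degeneracy less than $d$.

\begin{assump}\label{assump:none}
Until the proof of Theorem~\ref{thm:struct} is complete, $d=d(G)\geq\kappa$ and
$G$ has no $(d,\kappa)$-obstruction. We put
\[
c=\lfloor d/200\rfloor,\qquad t=10c,\qquad\text{so that}\quad d/21\leq t\leq d/20.
\]
\end{assump}

\subsection{Open Edges and Dense Pairs}

In a complete bipartite graph the ends of every walk of length three are
adjacent. We derive two approximate forms of this property. Call an edge $uv$ of
a subgraph $H$ \emph{open} if at least $1/200$ of the pairs in
$N_H(u)\times N_H(v)$ are nonadjacent in $G$.

\begin{lemma}\label{lem:open}
Let $H$ be a nonempty $d$-sparse subgraph with minimum degree at least $t$. Then
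fewer than $th/10$ of its edges are open.
\end{lemma}

\begin{proof}
Choose a packing $B$ and an orientation of $G-B$ with out-degrees at most $d$.
For each biclique of $B$, discard one of its two sides at random. Give each
vertex of $H$ a uniformly random colour from $\{1,\ldots,4d\}$. All these choices
are independent. Let $I_k$ consist of the vertices of colour $k$ that are not
discarded and have no out-neighbour of colour $k$. Then $I_1,\ldots,I_{4d}$ are
disjoint independent sets.

Fix $k$ and put $p=1/(4d)$. Two distinct nonadjacent vertices $x,y$ of $H$ do not
lie on opposite sides of a biclique, and neither is an out-neighbour of the
other. Hence
\[
\Pr(x,y\in I_k)\ \geq\ \tfrac14\,p^2(1-2dp)=p^2/8.
\]
The bound $p^2/8$ also holds when $x=y$.

For $v\in V(H)$ put $\mu_v=p\deg_Hv\geq1/84$ and
$\xi_v=|N_H(v)\cap I_k|/\mu_v$. The numerator is at most a binomial random
variable with mean $\mu_v$. Therefore
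\[
\EE\,\xi_v\leq1,\qquad
\EE\,\xi_v^4\leq1+6\mu_v^{-1}+7\mu_v^{-2}+\mu_v^{-3}\leq10^6.
\]
Let $uv$ be open, so that $\EE\,\xi_u\xi_v\geq1/1600$. Let $\mathcal E$ be the
event that $\xi_u,\xi_v\geq1/6400$. Outside $\mathcal E$ we have
$\xi_u\xi_v\leq(\xi_u+\xi_v)/6400$. By the Cauchy--Schwarz inequality,
\[
\frac1{1600}\ \leq\ \frac1{3200}+10^3\sqrt{\Pr(\mathcal E)},
\]
and so $\Pr(\mathcal E)\geq10^{-14}$. On $\mathcal E$ the set $I_k$ catches $uv$
for $\Lambda=\kappa d$, because $\kappa\geq4\cdot6400$.

If at least $th/10$ edges were open, then for some outcome the $4d$ sets would
catch on average at least $10^{-15}th\geq dh/\kappa$ edges. This would be an
obstruction.
\end{proof}

Call a pair $(P,Q)$ of vertex sets \emph{dense} if $|P|,|Q|\geq c$ and at least
$99\%$ of the pairs in $P\times Q$ are adjacent. The two sets may intersect. Let
$Q^*$ be the set of vertices of $G$ that are adjacent to at least $90\%$ of $Q$.

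\begin{lemma}\label{lem:hull}
If $(P,Q)$ is dense, then there is a set $Z$ with $|Z|<2c$ such that
$(Q^*\setminus Z,\,P^*\setminus Z)$ is a biclique.
\end{lemma}

\begin{proof}
Take a maximal family of disjoint independent sets of the form $\{x,y\}$ with
$x\in Q^*$ and $y\in P^*$, allowing $x=y$. If it has fewer than $c$ members, let
$Z$ be their union.

Otherwise let $I_k=\{x_k,y_k\}$, $k=1,\ldots,c$, be members. For each $k$, at
least $79\%$ of the pairs $(u,v)\in P\times Q$ satisfy $uv,\,x_kv,\,y_ku\in E$. By
averaging there are $P'\subseteq P$ and $Q'\subseteq Q$ of size $c$ for which
$P'\times Q'$ contains at least $0.79c^2$ such pairs, on average over $k$. Let $H$
be induced by $P'\cup Q'\cup I_1\cup\dots\cup I_c$. Then $h\leq4c\leq d$. So $H$
is $d$-sparse, and every vertex of $H$ with a neighbour in $I_k$ lies in
$D(I_k)$. An edge accounts for at most two pairs. The $c\geq d/\kappa$ sets
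therefore catch on average at least $c^2/3\geq dh/\kappa$ edges, which is an
obstruction.
\end{proof}

We call any biclique as in Lemma~\ref{lem:hull} a \emph{hull} of $(P,Q)$. For a
dense pair, at least $90\%$ of $P$ lies in $Q^*$ and at least $90\%$ of $Q$ lies
in $P^*$. Intersecting with a hull shows that every dense pair contains a
biclique $(P',Q')$ with
\begin{equation}\label{eq:inner}
P'\subseteq P,\quad Q'\subseteq Q,\qquad
|P'|\geq0.9|P|-2c,\quad|Q'|\geq0.9|Q|-2c.
\end{equation}

\subsection{Blocks}

A \emph{block} is a hull of a biclique whose sides both have at least $8t$
vertices. We do not distinguish $(X,Y)$ from $(Y,X)$. A hull of a biclique
contains all but fewer than $2c$ vertices of each of its sides. So both sides of
a block have at least $7t$ vertices. We first show that a block nearly contains
every biclique that overlaps it substantially.

\begin{lemma}\label{lem:absorb}
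Let $(X,Y)$ be a block, and let $(X',Y')$ be a biclique with $|X'|\geq c$ and
$|Y\cap Y'|\geq c$. Then $|X'\setminus X|<4c$ and $|Y'\setminus Y|<4c$.
\end{lemma}

\begin{proof}
Write $X=Q^*\setminus Z$ and $Y=P^*\setminus Z$, where $(P,Q)$ is a biclique with
$|P|,|Q|\geq8t$ and $|Z|<2c$. The pair $(X,Y\cap Y')$ is dense, and
$X'\subseteq(Y\cap Y')^*$, $Y\subseteq X^*$. By Lemma~\ref{lem:hull},
$(X'\setminus Z_1,Y\setminus Z_1)$ is a biclique for some $Z_1$ with $|Z_1|<2c$.
Since $Y\supseteq Q\setminus Z$, each vertex of $X'\setminus Z_1$ is adjacent to
all but at most $4c\leq|Q|/10$ vertices of $Q$. It therefore lies in $Q^*$. Hence
$X'\setminus X\subseteq Z\cup Z_1$.

In the same way, the dense pair $(X',Y\cap Y')$ gives a biclique
$(X\setminus Z_2,Y'\setminus Z_2)$ with $|Z_2|<2c$. Then
$Y'\setminus Z_2\subseteq P^*$, and $Y'\setminus Y\subseteq Z\cup Z_2$.
\end{proof}

Fix a family $\KK$ of blocks that is maximal subject to the condition that any
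two sides of different members share fewer than $c$ vertices. It is empty if
there are no blocks.

\begin{lemma}\label{lem:family}\leavevmode
\begin{enumerate}
\item If $(P,Q)$ is dense and $|P|,|Q|\geq20t$, then some $(X,Y)\in\KK$ satisfies
$|P\cap X|\geq0.9|P|-t$ and $|Q\cap Y|\geq0.9|Q|-t$.
\item If $P$ and $Q$ are contained in sides of two different members of $\KK$,
and $|P|,|Q|\geq t$, then $(P,Q)$ is not dense.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, take $(P',Q')$ as in \eqref{eq:inner}. Its sides have at least $8t$
vertices, so a hull $(X',Y')$ of it is a block. By maximality, a side of this
block shares at least $c$ vertices with a side of a member of $\KK$. By
Lemma~\ref{lem:absorb}, that member contains all but $4c$ vertices of $X'$ in one
side and all but $4c$ vertices of $Y'$ in the other. The total loss from $0.9|P|$,
or from $0.9|Q|$, is at most $2c+2c+4c\leq t$.

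For part 2, let $Q\subseteq Y$ with $(X,Y)\in\KK$, and suppose that $(P,Q)$ is
dense. The biclique in \eqref{eq:inner} has sides of size at least $7c$. By
Lemma~\ref{lem:absorb}, $|P\cap X|\geq3c$. This contradicts the choice of $\KK$.
\end{proof}

\subsection{Packing the Blocks}

Two members of $\KK$ have few common vertices, but one member could still be
covered by many others. The next lemma allows us to make them disjoint.

\begin{lemma}\label{lem:order}
The members of $\KK$ can be ordered so that each shares fewer than $t$ vertices
with the union of the earlier ones.
\end{lemma}

\begin{proof}
It suffices to show that every nonempty subfamily has a member that shares fewer
than $t$ vertices with the union of the others. Suppose that $\KK'$ is a minimal
counterexample, with $q$ members. In this proof a side means a side of a member
of $\KK'$, and $\bar X$ is the side opposite $X$. We construct a subgraph with too
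many open edges.

Fix one member of $\KK'$. By minimality, the other members can be ordered as in
the statement of the lemma. Starting with the fixed member and continuing in this
order, choose pairwise disjoint sets $T_X\subseteq X$ of size $2t$, one for each
side $X$. This is possible because $|X|\geq7t$, while at most $4t+t$ vertices of
$X$ have been used before.

Let each member of $\KK'$ put a \emph{mark} on $t$ of its vertices that also lie
in another member. Split each $T_X$ into two sets $A_X,A_X'$ of size $t$, and put
$A=\bigcup_XA_X$. For a random splitting, a given vertex lies in $A$ with
probability at most $1/2$. So we can choose the splitting with at least $tq/2$
marks outside $A$. Erase the other marks.

Let $P_X$ consist of $A_X'$ and the vertices of $X$ marked by $(X,\bar X)$. If a
marked vertex lies in only one of these sets, then \emph{add} it to one more set
$P_Y$, where $Y$ is a side of another member that contains the vertex. Now
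$P_X\subseteq X\setminus A$ and $|P_X|\geq t$ for every side $X$.

Let $H$ be the graph obtained by joining all of $P_X$ to all of $A_{\bar X}$, for
every side $X$. It is a subgraph of $G$ with $h\leq5tq$ vertices and minimum
degree at least $t$. Direct the edges created by an addition away from the added
vertex, and all other edges away from their end in $A$. Every out-degree is then
at most $2t$, so $H$ is $d$-sparse.

Let $v\in X$ be marked by $(X,\bar X)$, and let $u\in A_{\bar X}$. Then
$N_H(u)=P_X$. Also, $N_H(v)$ is the disjoint union of $A_{\bar X}$ and one or more
sets $A_{\bar Y}$ from other members, all of size $t$. By part 2 of
Lemma~\ref{lem:family}, more than $1\%$ of the pairs in each such
$P_X\times A_{\bar Y}$ are nonadjacent. So $uv$ is open. This gives at least
$t\cdot tq/2\geq th/10$ open edges, contrary to Lemma~\ref{lem:open}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:struct}]
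Order $\KK$ as in Lemma~\ref{lem:order}, and remove from each member the vertices
of the earlier members. We obtain a packing $B$, and each side loses fewer than
$t$ vertices. The graph $G-B$ has degeneracy at least $d\geq20t$. Let $H$ be a
minimal nonempty subgraph of $G-B$ with minimum degree at least $20t$. By
minimality $H$ is $20t$-degenerate, and hence $d$-sparse. Since $e(H)\geq10th$,
Lemma~\ref{lem:open} shows that fewer than $e(H)/100$ edges are open.

For $v\in V(H)$, let $\sigma(v)$ be the side of a member of $B$ that contains at
least $80\%$ of $N_H(v)$, if there is one. It is unique because the sides are
disjoint. Call an edge of $H$ \emph{stray} if it has an end $v$ for which
$\sigma(v)$ exists and does not contain the other end. There are at most
$\frac15\sum_v\deg_Hv=\frac25e(H)$ stray edges. So some edge $uv$ of $H$ is
neither open nor stray.

The pair $(N_H(u),N_H(v))$ is dense. We have $0.9s-2t\geq0.8s$ for $s\geq20t$. So,
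by part 1 of Lemma~\ref{lem:family}, $\sigma(u)$ and $\sigma(v)$ exist and are the
two sides of one member of $B$. Since $uv$ is not stray, $v\in\sigma(u)$ and
$u\in\sigma(v)$. But then $uv$ is not an edge of $G-B$. This contradiction shows
that Assumption~\ref{assump:none} cannot hold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part~\ref{it:upper} was proved in Section~\ref{sect:upper}. Let $\kappa=10^{17}$,
$\lambda=8\kappa$ and $\eps=10^{-55}<1/(4\lambda^3)$. If $1\leq r\leq\eps d$, then
$d>4\lambda^3r$. If $1\leq r\leq\eps\log_2d$, then
$d>(320\kappa^4)^r\geq20\kappa^3r^2(4\kappa)^r$. In both cases $d\geq\kappa$, so
Theorem~\ref{thm:struct} provides an obstruction. Parts~\ref{it:linear}
and~\ref{it:double} now follow from Proposition~\ref{prop:jump}.
\end{proof}

\section{Random Sampling and the Nuclear Norm}
\label{sect:appl}

If $G$ has no biclique with both sides of size $s$, then any packing covers at
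most $(s-1)n$ edges. Hence
\begin{equation}\label{eq:Kss}
d(G)\ \geq\ |E|/n-(s-1).
\end{equation}
For example, a $k$-regular graph of girth at least five has a rank jump of order
$k$, although its data contain no fully specified $2\times2$ submatrix. Random
patterns behave in the same way.

\begin{cor}\label{cor:random}
Sample each entry of an $m\times m$ matrix independently with probability
$p\leq1/2$, where $mp/\log m\to\infty$. With probability tending to one, the
resulting bipartite graph satisfies $mp/3\leq d(G)\leq2mp$, and so
$J(G)=\Theta(mp)$.
\end{cor}

\begin{proof}
For $s=\lceil3\log_2m\rceil$, the expected number of fully sampled $s\times s$
submatrices is at most $m^{2s}2^{-s^2}\to0$. By the Chernoff bound, with
probability tending to one, all degrees are $(1+o(1))mp$. The upper bound on
$d(G)$ follows, and the lower bound is \eqref{eq:Kss} with $n=2m$.
\end{proof}

A \emph{bounded rule} assigns a PSD completion $M(a)$ to every $a\in\R^E$ and maps
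bounded sets to bounded sets. Any choice of minimum trace completions is a
bounded rule. Indeed, if $A$ is obtained from $a$ by filling in zeros, then
$A+\|A\|_2I$ is a PSD completion. For bipartite $G$, trace minimization is the
nuclear norm heuristic \cite{RFP}. It was observed in \cite[Remark~3.1]{DW} that
failure of closedness makes this heuristic miss some rank one completions. We can
now say how far the best bounded rule must be from the minimum rank.

\begin{cor}\label{cor:rule}
Let $d=d(G)\geq1$.
\begin{enumerate}
\item Some bounded rule exceeds the minimum rank by at most $4d$ on every input.
\item Every bounded rule exceeds the minimum rank by at least $\eps^2d/2$ on some
input.
\item For every bounded rule and $1\leq r\leq\eps d$, we have
$\rank M(a)>(1+\eps)r$ on a nonempty relatively open subset of $\PP_r$. If
$r\leq\eps\log_2d$, the same holds with $\rank M(a)\geq2r$.
\end{enumerate}
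\end{cor}

\begin{proof}
Part 1 follows from Proposition~\ref{prop:upper}. For the other parts, let
$a\in\cl\PP_r\setminus\PP_R$. If $a^j\to a$ and $\rank M(a^j)\leq R$, then a
subsequence of the $M(a^j)$ converges to a PSD completion of $a$ of rank at most
$R$. This is impossible. So $\rank M>R$ on a neighbourhood of $a$, and that
neighbourhood meets $\PP_r$. Now apply Corollary~\ref{cor:main} and
Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}
\label{sect:concl}

We have measured the failure of closedness of the shadows $\PP_r$ by the extra
rank that their limit points need.

\subsection{Summary of Rank Jumps}

\begin{enumerate}
\item If an edge joins $\LL$ to $\LL^c$, then $J(G)=\infty$. Otherwise the
vertices in $\LL$ can be ignored.
\item For a loopless graph with residual degeneracy $d$:
\begin{enumerate}
\item $J(G)=\Theta(d)$, with absolute constants;
\item the rank increases by at most $4d$, whatever the value of $r$;
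\item it can increase by a factor greater than $1+\eps$ whenever
$1\leq r\leq\eps d$;
\item it can double whenever $1\leq r\leq\eps\log_2d$, and no larger factor is
forced;
\item the best worst-case excess rank of a bounded rule is $\Theta(d)$.
\end{enumerate}
\end{enumerate}

\subsection{Open Questions}

The constant $\eps$ is surely far from optimal. We do not know whether the rank
can always grow from $r$ to $(2-o(1))r$ when $d(G)/r\to\infty$. This would extend
part~\ref{it:double} of Theorem~\ref{thm:main}, asymptotically, to nearly the whole
range of part~\ref{it:linear}.

Corollary~\ref{cor:main} concerns the largest jump over all ranks. The jump at a
fixed rank depends on more than $d(G)$. A limit of rank one data can need rank
$n-1$ on the complete graph, but never more than two on the graphs of
Remark~\ref{rem:sharp}. Closedness at rank one implies closedness at all ranks
\cite{DW}. Does $\cl\PP_1\subseteq\PP_k$ likewise imply
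$\cl\PP_r\subseteq\PP_{f(k,r)}$, for some function $f$ that does not depend on the
graph?

\addcontentsline{toc}{section}{Bibliography}
\begin{thebibliography}{10}

\bibitem{BBS}
D.I. Bernstein, G.~Blekherman, and R.~Sinn.
\newblock Typical and generic ranks in matrix completion.
\newblock {\em Linear Algebra Appl.}, 585:71--104, 2020. arXiv:1802.09513.

\bibitem{DW}
I.~Davidson and H.~Wolkowicz.
\newblock Rank restricted semidefinite matrices and image closedness.
\newblock arXiv:1610.09993, 2016.

\bibitem{DPW}
D.~Drusvyatskiy, G.~Pataki, and H.~Wolkowicz.
\newblock Coordinate shadows of semidefinite and {E}uclidean distance matrices.
\newblock {\em SIAM J. Optim.}, 25(2):1160--1178, 2015.

\bibitem{FKS}
N.~Frankl, A.~Kupavskii, and K.J. Swanepoel.
\newblock Embedding graphs in {E}uclidean space.
\newblock {\em J. Combin. Theory Ser. A}, 171:105146, 2020.

\bibitem{KTT}
F.J. Kir\'aly, L.~Theran, and R.~Tomioka.
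\newblock The algebraic combinatorial approach for low-rank matrix completion.
\newblock {\em J. Mach. Learn. Res.}, 16:1391--1436, 2015.

\bibitem{KW}
D.J. Kleitman and K.J. Winston.
\newblock On the number of graphs without 4-cycles.
\newblock {\em Discrete Math.}, 41:167--172, 1982.

\bibitem{KLPS}
A.~Kumar, S.V. Lokam, V.M. Patankar, and M.N.J. Sarma.
\newblock Using elimination theory to construct rigid matrices.
\newblock {\em Comput. Complexity}, 23:531--563, 2014.

\bibitem{LSS}
L.~Lov\'asz, M.~Saks, and A.~Schrijver.
\newblock Orthogonal representations and connectivity of graphs.
\newblock {\em Linear Algebra Appl.}, 114/115:439--454, 1989.

\bibitem{RFP}
B.~Recht, M.~Fazel, and P.~Parrilo.
\newblock Guaranteed minimum-rank solutions of linear matrix equations via
nuclear norm minimization.
\newblock {\em SIAM Rev.}, 52(3):471--501, 2010.

\bibitem{TTV}
J.~Tanner, A.~Thompson, and S.~Vary.
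\newblock Matrix rigidity and the ill-posedness of robust {PCA} and matrix
completion.
\newblock {\em SIAM J. Math. Data Sci.}, 1(3):537--554, 2019.

\end{thebibliography}

\end{document}
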